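# Walks Need Only Intersect: Learning Spectral Embeddings from a Sublinear Number of Random-Walk Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many random walks are needed to learn the spectral embedding of the states that they visit. Consider $m$ stationary walks of geometric length with mean $T$ on an unknown reversible Markov chain. We show that a pooled form of their co-occurrence matrix recovers the normalized expected co-occurrence matrix, its spectrum and its leading eigenvectors with operator-norm error $\tilde O(\sqrt{D/m})$. Here $D$ measures how rarely two walks intersect. The walks need not cover the graph, or even a constant fraction of it. For example, $\tilde O((n/T+kT)/\epsilon^2)$ steps suffice on a regular $n$-vertex graph with $k$ well-connected clusters, and $\tilde O(n^{1-2/d}/\epsilon^2)$ steps suffice on a torus of dimension $d\ge4$. The rate is minimax optimal up to logarithms. Moreover, order $D$ walks are necessary over the two-fold covers of every vertex-transitive chain.

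## 1 Introduction

Random-walk embedding methods such as DeepWalk [14] count co-occurrences in a corpus of walks and then factorize a normalized form of the counts [15]. Qiu, Wang, Liao, Peng and Tang [16] asked how large the corpus must be. Using a matrix Chernoff bound, they showed that $\tilde O(\tau/\epsilon^2)$ steps give additive error $\epsilon$ in the 2-norm for a fixed window, where $\tau$ is the mixing time.

Two obstacles separate this result from a guarantee for embeddings. First, on a regular graph the expected co-occurrence matrix has norm $1/n$, so the error must be measured after normalization. Second, raw counts carry little spectral information in a corpus of $o(n)$ steps. Almost every step then visits a state that no other walk visits, and the count matrix is nearly block diagonal, with one block per walk. One might therefore expect to need at least $n$ steps.

We show that far fewer steps can suffice. It is enough that each walk *intersects* polylogarithmically many others.

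Let $P$ be an irreducible reversible chain on $[n]$ with stationary distribution $\pi$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, with eigenfunctions $\phi_j$ orthonormal in $L^2(\pi)$. Fix $T\ge2$ and put $\gamma=1-1/T$. A *walk* starts from $\pi$ and, at each state, stops with probability $1/T$ or else takes a step of $P$. A *corpus* consists of $m$ independent walks, so its expected size is $L=mT$. Define
$$Q=\frac1T\sum_{r\ge0}\gamma^rP^r,\qquad q_j=\frac1{1+(T-1)(1-\lambda_j)},\qquad D=\max_x\sum_jq_j^2\phi_j(x)^2=\max_x\frac{Q^2(x,x)}{\pi(x)}.$$
The matrix $\operatorname{diag}(\pi)Q$ is the expected co-occurrence matrix for geometric step weights, and the $q_j$ are the eigenvalues of $Q$. On a vertex-transitive graph, $D=\sum_jq_j^2$, and two walks meet with probability of order $1/D$ (compare [13]).

Our estimator uses no knowledge of $P$, $\pi$ or $n$.

> **Algorithm 1: The Pooled Co-occurrence Matrix.**
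>
> **Input:** $T$, and $m$ walks ending at $y_1,\dots,y_m$.
> 1. Form a directed multigraph with one edge for each observed step, and an *exit edge* at $y_b$ for each $b\in[m]$. Let $N_x$ be the number of visits to $x$.
> 2. For each visited $x$, let $\hat p(x,b)$ be the probability that simple random walk on this multigraph, started at $x$, leaves by exit edge $b$.
> 3. **Return** the $n\times m$ matrix $S_{xb}=\sqrt{N_x/T}\,\hat p(x,b)$, whose unvisited rows are zero.

Put $\epsilon=\sqrt{D/m}$. Using the indices $j$ with $q_j\ge\epsilon$, define
$$X_{xj}=\sqrt{N_x/L}\,\phi_j(x),\qquad Y_{bj}=\phi_j(y_b)/\sqrt m,\qquad \Lambda=\operatorname{diag}(q_j).$$
Thus $X$ and $Y$ are the true embedding evaluated on the corpus.

**Theorem 1 (Convergence Rate of Pooled Co-occurrence Matrices).** *There is an absolute constant $C$ with the following property. Let $m\ge\max(D,3)$ and $\delta\in(0,1)$, and put $\epsilon'=C\sqrt{D/m}\,\log^C(L/\delta)$. With probability at least $1-\delta$:*

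1. *$\|S-X\Lambda Y^\top\|_2\le\epsilon'$.*
2. *For every $j\le n$, the $j$-th singular value of $S$ (zero if $j>m$) is within $\epsilon'$ of $q_j$.*
3. *Suppose $\Delta=q_k-q_{k+1}\ge\epsilon$. Let $\hat U_k$ contain the top $k$ left singular vectors of $S$, and let $X_k$ be the first $k$ columns of $X$. Then $\|\hat U_kO-X_k\|_2\le\epsilon'/\Delta$ for some orthogonal matrix $O$.*

Embed a visited state $x$ as $\sqrt{L/N_x}$ times row $x$ of $\hat U_k$. Part 3 says that, after a rotation, every coordinate has root mean square error at most $\epsilon'/\Delta$ over the corpus.

The next theorem shows that both the rate and the threshold $m\approx D$ are optimal up to logarithms.

**Theorem 2 (Lower Bounds).**

1. *Let $4\mid n$ and $m\ge8n$. There is a family of reversible chains with $n/4\le D\le n$ and $q_1-q_2,\ q_2-q_3\ge1/12$ such that every estimator $\psi$ satisfies, for some chain in the family and an absolute $c>0$,*
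$$\mathbb E\min_\pm\sum_x\frac{N_x}L\big(\psi(x)\pm\phi_2(x)\big)^2\ge c\,\frac Dm .$$
2. *Let $P$ be any vertex-transitive reversible chain, with parameter $D$. For $\sigma\in\{\pm1\}^n$, define a chain on $[n]\times\{\pm1\}$ by*
$$P_\sigma\big((x,\alpha),(x',\alpha')\big)=P(x,x')\,\frac{1+\gamma\alpha\alpha'\sigma_x\sigma_{x'}}2 .$$
*Its parameter lies in $[D,2D]$, and $\phi(x,\alpha)=\alpha\sigma_x$ is an eigenfunction with $q\ge1/2$. Put $v_u=\sqrt{N_u/L}\,\phi(u)$, so that $\mathbb E|v|^2=1$. For uniformly random $\sigma$, every orthogonal projection $\Pi$ of rank $k$ computed from the corpus satisfies*
$$\mathbb E|\Pi v|^2\le\frac{k(2+\ln m)}m+6\sqrt{\frac mD}.$$

In Part 2, if $\lambda_2(P)\le1-2/T$, then $\phi$ is the second eigenfunction of $P_\sigma$ and $q_2-q_3\ge1/6$. Theorem 1 then recovers it from $\tilde O(D)$ walks, while no method correlates with it when $1\ll m\ll D$.

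### 1.1 Applications to Graph Representation Learning

**Clustered graphs.** Consider the lazy walk on a regular graph in which every set of at most $n/k$ vertices has conductance $\Omega(1)$. By [11], $nP^r(x,x)=O(k+ne^{-\Omega(r)})$. Hence
$$D=\max_x\frac n{T^2}\sum_r(r+1)\gamma^rP^r(x,x)=O\Big(k+\frac n{T^2}\Big),$$
and accuracy $\epsilon$ costs $\tilde O((kT+n/T)/\epsilon^2)$ steps. An eigenfunction keeps $q_j=\Omega(1)$ as long as $T$ is at most its relaxation time. So slower cluster structure is *cheaper* to learn, down to $\tilde O(\sqrt{nk})$ steps.

**Tori.** On the $n$-vertex torus of fixed dimension $d$, take $T=n^{2/d}$. Then $D=O(1)$ for $d=3$, $D=O(\log n)$ for $d=4$, and $D=O(n^{1-4/d})$ for $d\ge5$. The leading eigenspace is learned from $\tilde O(n^{2/3})$ steps when $d=3$ and $\tilde O(n^{1-2/d})$ steps when $d\ge4$. The cover time is of order $n\log n$.

**Corollary 1 (One Trajectory).** *If $P$ is also aperiodic, with mixing time $\tau$, then one trajectory of expected length $\tilde O((T+\tau)D/\epsilon^2)$ from any initial state gives the conclusions of Theorem 1 with error $\epsilon\in(0,1)$.*

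Indeed, cut $m$ walks out of the trajectory, discarding $\tau\lceil\log_2(m/\delta)\rceil$ steps before each. The result is within $\delta$ of a corpus in total variation.

**Previous work.** The published guarantees that we know for learning spectra or embeddings from passively observed walks require at least $n$ steps. They include those for co-occurrence matrices [16], spectral gaps [7], low-rank chains [21] and block Markov chains [17]. Spectral clustering oracles [5, 8] run in sublinear time, but they launch many new walks from each queried vertex. Intersections of walks have been used to estimate scalar graph parameters [1]. Peres, Sauerwald, Sousi and Stauffer [13] related intersections to $\sum_{j\ge2}(1-\lambda_j)^{-2}$, and we adapt their argument in Section 5. A Hilbert–Schmidt norm also replaces a trace in the theory of kernel matrices with deleted diagonal [9, 4].

Pooling transitions is the idea behind batch temporal-difference learning. Its relation to Monte Carlo estimation and Rao–Blackwellization is studied in [18, 6], and its benefit for estimating one value function is studied in [3, 12]. Lemma 3 below belongs to that line of work and uses Whittle's view of a sample as a random ordering of its transitions [20]. Our contribution is the operator-norm bound. It controls all functions at once and so excludes spurious eigenvectors.

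**Organization.** Section 2 contains preliminaries. Section 3 states a matrix concentration bound for intersecting walks. Sections 4 and 5 prove Theorems 1 and 2, and Section 6 concludes. Deferred proofs are in the supplementary material.

## 2 Preliminaries

Except in Section 5, we assume $m\ge\max(D,3)$, so $\epsilon\le1$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Put
$$H=TD,\qquad \ell=H/m=\epsilon^2T,\qquad \rho=T\pi .$$
Averaging over $x$ gives $D\ge\sum_jq_j^2\ge\max(1,n/4T^2)$. In particular $n\le4L^2$.

**Walks.** A walk $\omega$ of length $\zeta$ has states $\omega_0,\dots,\omega_{\zeta-1}$. Afterwards it sits at a cemetery state, where all functions vanish. Let $\theta_i\omega=(\omega_i,\omega_{i+1},\dots)$. Given $\zeta>i$, this suffix has the law of a walk. The time reversal of a walk also has the law of a walk.

The corpus is $\omega^1,\dots,\omega^m$, with lengths $\zeta_a$ and reversals $\eta^a$. A *token* is a pair $(a,i)$ with $i<\zeta_a$. We write $\mathbb E_x$ for a walk started at $x$. Define
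$$\chi(x,y)=\frac{\mathbf 1\{x=y\}}{\rho(x)},\qquad g_r(x,y)=\frac{\gamma^rP^r(x,y)}{\rho(y)},\qquad g=\sum_rg_r=\sum_jq_j\,\phi_j\otimes\phi_j .$$
For every state $x$ and every function $u$ of a path,
$$\mathbb E\chi(x,\omega_i)=\frac{\gamma^i}T,\qquad \mathbb E\sum_i\chi(x,\omega_i)\,u(\theta_i\omega)=\mathbb E_xu. \tag{1}$$
By reversibility and Cauchy–Schwarz,
$$\sum_r(r+1)g_r(x,y)=\sum_w\rho(w)g(x,w)g(y,w)\le H. \tag{2}$$

**Moment notation.** Write $Z\prec a$ if $\|Z/a\|_{L^p}\le C(p\log L)^C$ for all $p\ge2$, with an absolute constant $C$. By Markov's inequality, this implies $|Z|\le C'a\log^{C'}(L/\delta)$ with probability $1-\delta$.

For deterministic bounds, the relation is preserved by products, sums, integrals and conditional expectations. It is also preserved by maxima over $L^{O(1)}$ variables, as one sees by taking $p\ge\log L$. The same holds for the maximum of a function of $\theta_i\omega^a$ over all tokens, since there are $L$ tokens in expectation. Note that $\max_a\zeta_a\prec T$.

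We use two standard inequalities, often conditionally. The first is the matrix Rosenthal inequality [2, Theorem A.1]. The second is symmetrization followed by the noncommutative Khintchine inequality [10].

**Lemma 1.** *Let $p\ge2$ and $r=p+\log L$, and let all dimensions be $L^{O(1)}$. For independent positive semidefinite matrices $B_i$ and independent rectangular matrices $Z_i$,*
$$\Big\|\,\big\|\textstyle\sum B_i\big\|\,\Big\|_{L^p}\le C\big\|\textstyle\sum\mathbb EB_i\big\|+Cr\,\big\|\max_i\|B_i\|\big\|_{L^p}, \tag{3}$$
$$\Big\|\,\big\|\textstyle\sum(Z_i-\mathbb EZ_i)\big\|\,\Big\|_{L^p}\le C\sqrt r\,\Big\|\,\big\|\textstyle\sum Z_iZ_i^\top\big\|^{1/2}+\big\|\textstyle\sum Z_i^\top Z_i\big\|^{1/2}\Big\|_{L^p}. \tag{4}$$

Since $\sum B_i^2\preceq\max_i\|B_i\|\sum B_i$, they combine to give
$$\big\|\textstyle\sum\mathbb EB_i\big\|\le\mu,\quad\max_i\|B_i\|\prec R\quad\Longrightarrow\quad\big\|\textstyle\sum(B_i-\mathbb EB_i)\big\|\prec\sqrt{\mu R}+R. \tag{5}$$

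**Lemma 2.** *For two independent walks, $I(\omega,\omega')=\sum_{s,u}\chi(\omega_s,\omega'_u)\prec H$.*

This is the classical moment bound for intersection local time. A proof is in Appendix A.

**Time scales.** For $z\in[0,1]$ let $t_z=1/(1-\gamma z)\le T$. Put $z_0=\ell/(1+\ell)$ and $z_1=\epsilon T/(1+\epsilon T)\ge z_0$. Using $1-\gamma z\le1/T+(1-z)$, we have
$$\sum_{i<\zeta}z^i\prec t_z,\qquad\int_0^1t_z\,dz\le2\ln T,\qquad t_z\ge\frac\ell2\ \ (z\ge z_0),\qquad t_z\ge\frac{\epsilon T}2\ \ (z\ge z_1). \tag{6}$$

## 3 A Matrix Concentration Bound for Intersecting Walks

Give the $m$ exit edges a uniformly random labelling by $[m]$, and index columns by these labels. This permutes the columns of $S$ and the rows of $Y$ in the same way. "The column of walk $b$" means the label of its exit edge. Let $\mathcal G$ be the $\sigma$-field generated by the multigraph of Algorithm 1 with its labelled exit edges.

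**Lemma 3 (Switching).**

1. *Let $\nu_b(x)$ be the number of visits to $x$ by the walk with exit label $b$. Then $\mathbb E[\nu_b(x)\mid\mathcal G]=N_x\hat p(x,b)$.*
2. *Fix $a\ne c$ and $i,j\ge0$. On the event that $\omega^a_i=\omega^c_j\in[n]$, exchange the suffixes $\theta_i\omega^a$ and $\theta_j\omega^c$, together with their labels. An integrable variable that is supported on this event and changes sign under the exchange has conditional expectation zero given $\mathcal G$. The same holds for exchanging suffixes of $\eta^a$ and $\eta^c$, with the labels left in place.*

Part 1 says that $S$ is the conditional expectation of a matrix of raw counts. Part 2 lets us add sign-changing terms to those counts for free. These terms may depend on $P$ and $\pi$, because they appear only in the analysis.

Let $\mathcal A$ and $\mathcal C$ index disjoint families of independent walks. Let $f:[n]\to\mathbb R^d$ be random and independent of both families. Call a matrix with rows indexed by $\mathcal A$ *odd* if its row $a$ is a sum or integral of terms
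$$\chi(\omega^a_s,\omega^c_j)\big(u(\theta_j\omega^c)-u(\theta_s\omega^a)\big)^\top,\qquad c\in\mathcal C,$$
where each function $u$ is determined by $f$.

**Theorem 3 (Concentration after Switching).** *Let $|\mathcal A|\le m$, $m/5\le|\mathcal C|\le m$ and $z\in[z_0,1]$. Put $F(\omega)=\sum_sz^sf(\omega_s)$ and $\bar F(x)=\mathbb E_x[F\mid f]$. Suppose that, for a walk $\omega$ independent of $f$,*
$$|F(\omega)|^2\prec D,\qquad\big\|\mathbb E[F(\omega)F(\omega)^\top\mid f]\big\|\prec t_z/T .$$
*Let $R$ have rows $\big(F(\omega^a)-\bar F(\omega^a_0)\big)^\top/\sqrt m$ for $a\in\mathcal A$. Then there is an odd matrix $Z$ with $\|R+Z\|\prec\epsilon$.*

The norm of $R$ itself can be of order one. To prove the theorem, we split $R$ into martingale pieces at different time scales $t$. The piece at scale $t$ has norm about $\sqrt{t/T}$. In $t$ steps a walk meets about $t/\ell$ others, and averaging over their continuations gains a factor $\sqrt{\ell/t}$. The product is $\sqrt{\ell/T}=\epsilon$ at every scale. Lemma 3 is proved in Appendix A and Theorem 3 in Appendix B.

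## 4 Convergence Rate of Pooled Co-occurrence Matrices

*Proof of Theorem 1.* An *array* is a matrix with one row per token and one column per label. Let $J$ be the token-by-state matrix with entries $\mathbf 1\{\omega^a_i=x\}/\sqrt{N_x}$, and zero columns for unvisited states. Then $\|J\|\le1$. For an array $A$, put
$$\langle A\rangle=\mathbb E[J^\top A\mid\mathcal G].$$
By Jensen's inequality, $\|A\|\prec a$ implies $\|\langle A\rangle\|\prec a$. We write $O_\prec(a)$ for a matrix whose norm is $\prec a$.

Call an array *diagonal* if each token has a nonzero entry only in the column of its own walk. The norm of a diagonal array is its largest column norm. By Lemma 3, $S=\langle A^0\rangle$, where $A^0$ is the diagonal array with entries $T^{-1/2}$.

For a function $h$ of two paths, let $[h]$ be the array whose entry at token $(a,i)$ and the column of walk $b$ is
$$\mathbf 1\{a\ne b\}\,h(\theta_i\omega^a,\eta^b)/\sqrt{Lm}.$$
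A function of a state is applied to the first state of a path. Finally, define
$$\kappa_z(\omega,\eta)=\sum_{s,u}z^{s+u}\chi(\omega_s,\eta_u),\qquad\kappa'_z(x,\eta)=\mathbb E_x\kappa_z(\cdot,\eta),\qquad\kappa''_z(x,y)=\mathbb E_y\kappa'_z(x,\cdot).$$
Reversibility gives $\kappa''_z=\sum_r(r+1)z^rg_r$.

The proof has five steps. The first replaces raw counts by intersection counts. The next two replace those by their expectations, and the last two read off the spectrum. We abbreviate $t=t_z$.

**Step One.** We show that
$$S=\int_{z_0}^1\langle[\kappa_z]\rangle\,dz+O_\prec(\epsilon). \tag{7}$$
For a token $(a,i)$, let $r=\zeta_a-1-i$. Split its entry of $A^0$ according to
$$1=z_0^{r+1}+\int_{z_0}^1(r+1)z^r\,dz .$$
The first term gives a diagonal array of squared norm at most $z_0/((1-z_0)T)=\epsilon^2$.

Fix $z\ge z_0$, and put $c_a(x)=m^{-1}\sum_{b\ne a}\sum_u\chi(x,\omega^b_u)$. Let $A^z$ be the diagonal array with entries
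$$T^{-1/2}z^r\sum_{j\ge i}c_a(\omega^a_j).$$
Write $e_x$ for the basis vector of state $x$, and $\mathbf e_b$ for that of the column of walk $b$. Apart from a $\mathcal G$-measurable scaling of its rows, $J^\top(A^z-[\kappa_z])$ is the sum over $a\ne b$ and $j,u\ge0$ of
$$\chi(\omega^a_j,\omega^b_u)\Big(\sum_{i\le j}z^{j-i}e_{\omega^a_i}\Big)\big(z^{\zeta_a-1-j}\mathbf e_a-z^{\zeta_b-1-u}\mathbf e_b\big)^\top .$$
Each term changes sign when the two labelled suffixes are exchanged. Hence $\langle A^z\rangle=\langle[\kappa_z]\rangle$.

Given $\omega^a$, the quantity $\sum_{j\ge i}c_a(\omega^a_j)$ is a sum over $b$ of independent nonnegative terms. Its mean is $(1-1/m)(r+1)$, and each term is at most $I(\omega^a,\omega^b)/m\prec\ell$. Also $(r+1)/m\prec\sqrt{(r+1)\ell}$, because $r+1\prec T$ and $1/m\le\epsilon$. By (5), uniformly over tokens,
$$\Big|r+1-\sum_{j\ge i}c_a(\omega^a_j)\Big|\prec\sqrt{(r+1)\ell}+\ell .$$
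Therefore $A^z$ differs from the diagonal array with entries $T^{-1/2}(r+1)z^r$ by an array of squared norm
$$\prec\frac1T\sum_{r<\max_a\zeta_a}z^{2r}\big((r+1)\ell+\ell^2\big)\prec\frac{t^2\ell+t\ell^2}T\le3t^2\epsilon^2 .$$
Integrating over $z$ with (6) proves (7).

**Step Two.** Let $z\ge z_0$. By Lemma 2, $0\le\kappa_z\prec H$. By (1) and (6), the expectation of $\kappa_z$ over either argument is $\prec t^2/T$. Moreover,
$$\sum_i\kappa_z(\theta_i\omega,\eta)\le I(\omega,\eta)\sum_{s<\zeta}z^s\prec tH.$$
The scalar case of (3) now gives, uniformly over rows and columns,
$$\frac1m\sum_{b:\,b\ne a}\kappa_z(\theta_i\omega^a,\eta^b)\prec\frac{t^2}T+\ell,\qquad\frac1L\sum_{a:\,a\ne b}\sum_i\kappa_z(\theta_i\omega^a,\eta^b)\prec\frac{t^2+t\ell}T\le\frac{3t^2}T. \tag{8}$$
The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence
$$\|[\kappa_z]\|\prec t^2/T+t\epsilon. \tag{9}$$
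Since $\int_0^{z_1}t_z^2\,dz\le z_1/(1-z_1)=\epsilon T$, the interval $[z_0,z_1]$ contributes $O_\prec(\epsilon)$ to (7).

Now let $z\ge z_1$. By (6), $\ell\le4t^2/T$. So both sums in (8), and $\|[\kappa_z]\|$, are $\prec t^2/T$.

The same three bounds hold for $\kappa'_z$. Indeed, by Jensen's inequality $\kappa_z'\prec H$, and its expectation over either argument is $\prec t^2/T$. In each of the two sums, one walk contributes $\prec H/m=\ell$, so (3) applies again.

**Step Three.** We show that, for $z\ge z_1$,
$$\langle[\kappa_z]\rangle=\langle[\kappa''_z]\rangle+O_\prec(t\epsilon). \tag{10}$$
Consider all partitions of the walk indices into sets $\mathcal A,\mathcal B,\mathcal C$ of fixed sizes, as equal as possible. Every array $[h]$ is a bounded multiple of the average, over these partitions, of its restriction to $a\in\mathcal A$ and $b\in\mathcal B$. So it suffices to treat one such restriction.

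First we replace $\kappa_z$ by $\kappa'_z$. Put
$$F(\omega)=\Big(\frac{\kappa_z(\omega,\eta^b)}{t\sqrt m}\Big)_{b\in\mathcal B}.$$
This has the form required in Theorem 3, with $f$ determined by the labelled walks in $\mathcal B$. By Step Two,
$$|F(\omega)|^2\prec H\,(t^2/T)/t^2=D.$$
If $A$ is the restriction of $[\kappa_z]/t$, then $\mathbb E[A^\top A\mid\mathcal B]=(|\mathcal A|/m)\,\mathbb E[FF^\top\mid\mathcal B]$. Hence $\|\mathbb E[FF^\top\mid\mathcal B]\|\prec(t/T)^2\le t/T$. Both hypotheses of Theorem 3 hold.

For each position $i$, condition on the set $\{a\in\mathcal A:\zeta_a>i\}$. Apply Theorem 3 to the corresponding suffixes $\theta_i\omega^a$ and the family $\mathcal C$. This gives matrices $R_i,Z_i$ with $\|R_i+Z_i\|\prec\epsilon$.

The restriction of $[\kappa_z-\kappa'_z]$ is the stack of the matrices $tR_i/\sqrt T$. The stack of the $Z_i$ vanishes under $\langle\cdot\rangle$ by Lemma 3, because an exchange at position $i+s$ changes neither $\omega^a_i$ nor $f$. Also,
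$$\frac1T\sum_i\|R_i+Z_i\|^2\prec\epsilon^2 .$$
To see this, note that the $i$-th term is nonzero with probability at most $\min(1,m\gamma^i)$. Then apply Hölder's inequality and $\sum_i\min(1,m\gamma^i)^{1/(2p)}\le CT(p+\log m)$. So this replacement costs $O_\prec(t\epsilon)$.

Next we replace $\kappa'_z$ by $\kappa''_z$. Put
$$F(\eta)=\Big(\frac{\kappa'_z(\omega^a_i,\eta)}{t\sqrt L}\Big)_{a\in\mathcal A,\ i<\zeta_a}.$$
Now $f$ is determined by the walks in $\mathcal A$. The bounds on $\kappa'_z$ in Step Two give $|F|^2\prec D$ and $\|\mathbb E[FF^\top\mid\mathcal A]\|\prec t/T$ in the same way. Apply Theorem 3 to the *reversed* walks in $\mathcal B$ and $\mathcal C$. The restriction of $[\kappa'_z-\kappa''_z]$ is $tR^\top$, and $\langle Z^\top\rangle=0$ by the reversed form of Lemma 3. This proves (10).

Integrating over $z$, we obtain
$$S=\langle[\tilde g]\rangle+O_\prec(\epsilon),\qquad\tilde g=\int_{z_1}^1\kappa''_z\,dz=\sum_r(1-z_1^{r+1})g_r. \tag{11}$$

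**Step Four.** The kernel $\tilde g$ equals $\sum_j\tilde q_j\,\phi_j\otimes\phi_j$, where
$$q_j-\tilde q_j=\frac{z_1}{T(1-z_1\gamma\lambda_j)}\in\big[0,\min(\epsilon,q_j)\big].$$
Let $g^\epsilon=\sum_{q_j\ge\epsilon}q_j\,\phi_j\otimes\phi_j$ and $h=\tilde g-g^\epsilon$. The $j$-th eigenvalue of $h$ on $L^2(\pi)$ has modulus at most $\min(\epsilon,q_j)$. So $h$ has operator norm at most $\epsilon$, and $\|h(\cdot,y)\|^2_{L^2(\pi)}\le D$ for all $y$. We also have $|g^\epsilon|\le D/\epsilon=\epsilon m$, and (2) gives $0\le\tilde g\le(1-z_1)H\le\epsilon m$. Thus $|h|\le2\epsilon m$.

We claim that $\|[h]\|\prec\epsilon$. As before, it suffices to bound a restriction $A$ to $\mathcal A\times\mathcal B$. By (3),
$$\Big\|\frac1m\sum_{b\in\mathcal B}h(\cdot,y_b)\otimes h(\cdot,y_b)\Big\|\prec\epsilon^2+\frac Dm=2\epsilon^2,\qquad\max_x\frac1m\sum_{b\in\mathcal B}h(x,y_b)^2\prec D+4\epsilon^2m=5D.$$
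Given $\mathcal B$, the matrix $A^\top A$ is a sum over $a\in\mathcal A$ of independent positive semidefinite terms. By the first bound, its conditional mean has norm $\prec\epsilon^2$. By the second, each term has trace $\prec TD/L=\epsilon^2$. The claim follows from (3).

The entries with $a=b$ that were omitted from $[g^\epsilon]$ form a diagonal array of norm $\prec\epsilon m\sqrt{T/(Lm)}=\epsilon$. Once they are restored, $J^\top$ maps the array to $X\Lambda Y^\top$, which is $\mathcal G$-measurable. With (11), this gives $\|S-X\Lambda Y^\top\|\prec\epsilon$, which is Part 1.

**Step Five.** Split the columns of $X$ into blocks $X^{(i)}$, $i\ge0$, according to $2^{-i-1}<q_j\le2^{-i}$. There are $O(\log L)$ blocks, all with $2^i\epsilon\le1$. The number of columns is at most $\min(n,D/\epsilon^2)=\min(n,m)$.

Let $\delta_i$ be the distance, in operator norm, from the identity to the Gram matrix of blocks $0,\dots,i$. It is nondecreasing in $i$. On these blocks, $\sum_j\phi_j(x)^2\le4^{i+1}D$. So the Gram matrix is a sum of $m$ independent positive semidefinite terms of norm $\prec4^i\epsilon^2$, and its mean is the identity. By (5), $\delta_i\prec2^i\epsilon$.

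We construct $U$ with orthonormal columns and $\|U^{(i)}-X^{(i)}\|\le C\delta_i$.

- While $\delta_i\le1/4$, subtract from $X^{(i)}$ its projection on the earlier blocks, which has norm at most $2\delta_i$. Call the result $\Psi$, and set $U^{(i)}=\Psi(\Psi^\top\Psi)^{-1/2}$. The bound holds because $\|\Psi^\top\Psi-\mathrm{Id}\|\le2\delta_i$.
- Once $\delta_i>1/4$, extend $U$ by arbitrary orthonormal columns. The bound holds because $\|X^{(i)}\|\le\sqrt{1+\delta_i}$.

It follows that
$$\|(X-U)\Lambda\|\le C\sum_i2^{-i}\delta_i\prec\epsilon .$$
The same argument gives $W$ with orthonormal columns such that $\|(Y-W)\Lambda\|\prec\epsilon$, and also gives $\|Y\|\prec1$. Therefore
$$\|S-U\Lambda W^\top\|\prec\epsilon .$$
Part 2 follows from Weyl's inequality, since the omitted $q_j$ are below $\epsilon$.

For Part 3, Wedin's theorem [19] gives an orthogonal $O$ with $\|\hat U_kO-U_k\|\le C\|S-U\Lambda W^\top\|/\Delta$. Finally, $\|U_k-X_k\|\le\|(X-U)\Lambda\|/q_k$ and $q_k\ge\Delta$. ∎

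## 5 Lower Bounds

*Proof of Theorem 2.*

**Part 1.** Split $[n]$ into quadruples, and let $h=c_0\sqrt{n/m}\le1/2$ for a small constant $c_0$. For $\sigma\in\{\pm1\}^{n/4}$, let $\phi_\sigma$ take the four values $\pm\sqrt{1+\sigma_ih}$ and $\pm\sqrt{1-\sigma_ih}$ on quadruple $i$, in a fixed order. Define
$$P_\sigma=\gamma\,\mathrm{Id}+K_\sigma/T,\qquad K_\sigma(x,y)=\big(1+\phi_\sigma(x)\phi_\sigma(y)/2\big)/n .$$
Then $\pi$ is uniform, $\phi_2=\phi_\sigma$, $q_2=1/(1+\gamma/2)$, and $q_j=1/(1+\gamma)$ for $j\ge3$. This gives the stated gaps and the bounds on $D$.

Suppose $\sigma$ and $\sigma'$ differ only at $i$. The entries of $nK_\sigma$ lie in $[1/4,7/4]$. They change by $O(h)$, and only on an $O(1/n)$ fraction of pairs. By convexity and the chain rule, the relative entropy between the two corpora is $O((L/T)h^2/n)=O(c_0^2)$. So their total variation distance is at most $1/4$.

With probability at least $2/n$, a walk starts in quadruple $i$ and spends its first $\lceil T/4\rceil$ tokens there. By Chebyshev's inequality, the quadruple receives at least $L/(4n)$ tokens with probability at least $3/4$.

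The loss in the theorem is at least $\sum_x(N_x/L)(|\psi(x)|-|\phi_\sigma(x)|)^2$. On the event above, the contributions of quadruple $i$ to this sum under $\sigma$ and under $\sigma'$ add up to at least $h^2/(8n)$. Their respective expectations therefore add up to at least $h^2/(16n)$. Averaging over $\sigma$ and summing over $i$, as in Assouad's method, gives risk $\Omega(h^2)=\Omega(D/m)$.

**Part 2.** The spectrum of $P_\sigma$ consists of the numbers $\lambda_j$ and $\gamma\lambda_j$. Its return probabilities are at most those of $P$. So its parameter lies in $[D,2D]$. Also $P_\sigma\phi=\gamma\phi$, which gives $q=1/(1+\gamma)$.

We first bound the probability $p$ that two walks $\omega,\omega'$ of $P$ meet, following [13, Proposition 3.4]. Call a time $i$ *good* for $\omega'$ if
$$\sum_{j\ge0}g(\omega'_i,\omega'_{i+j})\ge H/2.$$
Given the past up to time $i<\zeta'$, this sum has mean $H$ by transitivity. By (2), its second moment is at most
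$$2\sum_{w,w'}\rho(w)\rho(w')\,g(x,w)^2g(w,w')g(x,w')\le2H^2,\qquad x=\omega'_i .$$
By the Paley–Zygmund inequality, $i$ is good with conditional probability at least $1/8$.

Apply this at the first time that $\omega'$ hits the range of $\omega$. It shows that, with probability at least $p/8$, the walk $\omega$ hits a state occupied by $\omega'$ at a good time. Given $\omega'$, from the first such hit onwards $I(\omega,\omega')$ gains at least $H/2$ in expectation. Since $\mathbb EI=T$, we conclude that $p\le16/D$.

A walk of $P_\sigma$ is a walk $x_i$ of $P$ together with the marks $\alpha_i=s_i\sigma_{x_i}$. Here $s_i=\phi(x_i,\alpha_i)$ is a symmetric sign process, independent of the base walk and of $\sigma$. Call a walk *isolated* if its base walk meets no other.

For an isolated walk, negate both its sign process and $\sigma$ on its range. This preserves the joint law and the observed corpus. Write $v=v_0+\sum_av_a$, where $v_a$ is the part of $v$ supported on isolated walk $a$. Given the corpus, the law of $v$ is therefore invariant under changing the sign of any one $v_a$. So
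$$\mathbb E|\Pi v|^2\le\mathbb E|v_0|^2+\mathbb E\sum_a|\Pi v_a|^2 .$$
The $v_a$ are orthogonal, with $|v_a|^2=\zeta_a/L$. Hence the last term is at most $k\,\mathbb E\max_a\zeta_a/L\le k(2+\ln m)/m$. By Cauchy–Schwarz,
$$\mathbb E|v_0|^2=\frac1T\,\mathbb E[\zeta_1;\ \text{walk 1 is not isolated}]\le\sqrt{2mp}\le6\sqrt{m/D}.\qquad∎$$

## 6 Conclusion and Future Work

Learning the spectral embedding of a corpus to accuracy $\epsilon$ takes $\tilde O(TD/\epsilon^2)$ random-walk steps. The governing quantity is the rate at which walks intersect, and the cost can be polynomially smaller than the number of states. Several questions remain.

- **Are the logarithms needed?** We have not optimized their power.
- **Is the rate optimal over every graph?** Theorem 2 proves the threshold $m\approx D$ over every transitive base chain, but the factor $\epsilon^{-2}$ only for one family.
- **Can the assumptions be relaxed?** The proof uses reversibility, stationary starts and geometric lengths. It also takes a maximum over states in $D$, which is costly when some states are very rare.
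- **Does skip-gram training benefit?** Our theorem concerns a spectral method. It suggests training on walks resampled from the multigraph of Algorithm 1.

## References

[1] A. Ben-Hamou, R. Oliveira, Y. Peres. Estimating graph parameters with random walks. *Math. Stat. Learn.*, 2018.

[2] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference*, 2012.

[3] D. Cheikhi, D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289.

[4] L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

[5] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. *SODA*, 2021.

[6] S. Grünewälder, K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.

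[7] D. Hsu, A. Kontorovich, D. Levin, Y. Peres, C. Szepesvári, G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.*, 2019.

[8] M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.

[9] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.

[10] F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.

[11] B. Morris, Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields*, 2005.

[12] W. Mou, J. Qian. Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731.

[13] Y. Peres, T. Sauerwald, P. Sousi, A. Stauffer. Intersection and mixing times for reversible chains. arXiv:1412.8458.

[14] B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk: online learning of social representations. *KDD*, 2014.

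[15] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, J. Tang. Network embedding as matrix factorization: unifying DeepWalk, LINE, PTE, and node2vec. *WSDM*, 2018.

[16] J. Qiu, C. Wang, B. Liao, R. Peng, J. Tang. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. *NeurIPS*, 2020.

[17] J. Sanders, A. Proutière, S.-Y. Yun. Clustering in block Markov chains. *Ann. Statist.*, 2020.

[18] S. Singh, R. Sutton. Reinforcement learning with replacing eligibility traces. *Mach. Learn.*, 1996.

[19] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.

[20] P. Whittle. Some distribution and moment formulae for the Markov chain. *J. R. Stat. Soc. B*, 1955.

[21] A. Zhang, M. Wang. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory*, 2020.

# Supplementary Material

## A Intersections and Switching

### A.1 Proof of Lemma 2

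Let $p$ be a positive integer. For a walk from $x$, ordering the times of $p$ visits gives
$$\mathbb E_x\prod_{i=1}^p\sum_s\mathbf 1\{\omega_s=w_i\}\le\prod_i\rho(w_i)\sum_{\sigma}g(x,w_{\sigma(1)})\prod_{i<p}g(w_{\sigma(i)},w_{\sigma(i+1)}),$$
where $\sigma$ ranges over permutations. Multiply the bounds for the two walks, divide by $\prod_i\rho(w_i)$, and sum over $w_1,\dots,w_p$. The result bounds $\mathbb EI^p$.

By (2), each of the $p!$ products of kernels has squared norm at most $H^p$ in $L^2(\rho^{\otimes p})$. Cauchy–Schwarz gives $\mathbb EI^p\le(p!)^2H^p$, for any starting states. ∎

### A.2 Proof of Lemma 3

The multigraph determines the number of walks starting at each state, as out-degree minus in-degree. So the probability of a labelled corpus depends only on its multigraph. Given $\mathcal G$, all compatible corpora are therefore equally likely. Each exchange in Part 2 is an involution of the stated event that preserves $\mathcal G$. This proves Part 2.

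For Part 1, add an entry edge for each start and make all edges distinguishable. Each state $x$ now has $N_x$ incoming and $N_x$ outgoing edges. A *routing* matches incoming to outgoing edges at every state, in such a way that every edge lies on a trail from an entry to an exit.

A routing together with an ordering of its trails gives a compatible corpus, and each such corpus arises equally often. So we may compute with a uniformly random routing.

Let $h(e)$ be the probability that edge $e$ lies on the trail ending with exit $b$. Let $e$ and $e'$ enter the same state. If they lie on different trails, exchange their successors. Otherwise do nothing. This is an involution on routings, and it interchanges the exits reached from $e$ and $e'$. Hence $h(e)=h(e')$. Write $h(x)$ for the common value at $x$.

Count the visits of trail $b$ to $x$ first by incoming edges and then by outgoing edges:
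$$\mathbb E[\nu_b(x)\mid\mathcal G]=N_xh(x)=\sum_{\text{edges }x\to y}h(y)+\mathbf 1\{\text{exit }b\text{ is at }x\}.$$
These are the equations satisfied by $\hat p(\cdot,b)$. Their solution is unique, because an exit can be reached from every visited state. ∎

## B Proof of Theorem 3

The values of $f$ span a space of dimension at most $n$, so Lemma 1 applies. All expectations below are conditional on $f$.

### B.1 Martingale decomposition

For a walk $\omega$ and $0\le\beta\le z$, put
$$\xi_s=\bar F(\omega_{s+1})-\mathbb E[\bar F(\omega_{s+1})\mid\omega_s],\qquad M_\beta(\omega)=\sum_s\beta^s\xi_s .$$
The $\xi_s$ are martingale differences, so $\mathbb E_xM_\beta=0$. Since $\bar F(x)=f(x)+z\,\mathbb E_x\bar F(\omega_1)$, telescoping gives $F-\bar F(\omega_0)=zM_z$. Using $z^{r+1}=z_0^{r+1}+\int_{z_0}^z(r+1)\beta^r\,d\beta$, we obtain
$$F(\omega)-\bar F(\omega_0)=z_0M_{z_0}(\omega)+\int_{z_0}^z\sum_s\beta^sM_\beta(\theta_s\omega)\,d\beta. \tag{12}$$

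**Claim 1.** *For $\beta\le z$, we have $|M_\beta(\omega)|^2\prec D$ and $\|\mathbb EM_\beta M_\beta^\top\|\prec t_\beta/T$.*

*Proof.* Put $\Sigma=\mathbb E\xi_0\xi_0^\top$. By orthogonality and stationarity,
$$\mathbb EM_\beta M_\beta^\top=\frac{\Sigma}{1-\gamma\beta^2}\preceq t_\beta\Sigma .$$

Suppose $z\ge1/2$. By summation by parts, $zM_\beta$ is a convex combination of partial sums of $zM_z$. These are conditional expectations of $F-\bar F(\omega_0)$, which gives the first bound. Also $z^2\Sigma/(1-\gamma z^2)\preceq\mathbb EFF^\top$ and $1-\gamma z^2\le2/t_z$. Hence $\Sigma\preceq8\,\mathbb EFF^\top/t_z$.

Suppose $z<1/2$. Each $|\xi_s|^2\prec D$ and $\sum_s\beta^s\le2$, which gives the first bound. Also $\Sigma\preceq\mathbb EFF^\top$ and $t_z\le2$.

In both cases $\|\Sigma\|\prec1/T$, which gives the second bound. ∎

By (3) and Claim 1, the first term of (12) contributes to $R$ a matrix of squared norm
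$$\prec z_0^2t_{z_0}/T+D/m\le2\epsilon^2 .$$

Fix $\beta\in[z_0,z]$, and write $M=M_\beta$ and $t=t_\beta\ge\ell/2$. Let $R_\beta$ have rows $m^{-1/2}\sum_s\beta^sM(\theta_s\omega^a)^\top$. By (6) and (12), it remains to find an odd matrix $Z_\beta$ with
$$\|R_\beta+Z_\beta\|\prec t\epsilon. \tag{13}$$

### B.2 The odd correction

For a token $(a,s)$ of $\mathcal A$ and a token $(c,j)$ of $\mathcal C$, write $e=(a,s,c,j)$ and put
$$w_e=\frac{\beta^s\chi(\omega^a_s,\omega^c_j)}{|\mathcal C|},\qquad d_e=M(\theta_j\omega^c)-M(\theta_s\omega^a),\qquad w_{ac}=\sum_{s,j}w_e .$$
Let $Z^c$ be the matrix whose row $a$ is $m^{-1/2}\sum_{s,j}w_ed_e^\top$. Then $Z_\beta=\sum_cZ^c$ is odd.

Given the walks in $\mathcal A$, the matrices $Z^c$ are independent. By (1) and $\mathbb E_xM=0$, their conditional means add up to $-R_\beta$. Thus
$$R_\beta+Z_\beta=\sum_c\big(Z^c-\mathbb E[Z^c\mid\mathcal A]\big). \tag{14}$$

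**Claim 2.** *Uniformly in $a$, $c$ and $e$,*
$$|d_e|^2\prec D,\qquad w_{ac}\prec\ell,\qquad\sum_cw_{ac}\prec t,\qquad\sum_aw_{ac}\prec t .$$

*Proof.* The first two bounds follow from Claim 1 and Lemma 2. Given $\omega^a$, the third quantity is a sum of independent terms with total mean $\sum_{s<\zeta_a}\beta^s\prec t$. Given $\omega^c$, the fourth is a sum of independent terms with total mean $|\mathcal A|\zeta_ct/(|\mathcal C|T)\prec t$. Apply (3) and $\ell\le2t$. ∎

### B.3 The two variance terms

By Cauchy–Schwarz, for $x\in\mathbb R^{\mathcal A}$,
$$|(Z^c)^\top x|^2\le\frac1m\max_e|d_e|^2\Big(\sum_aw_{ac}\Big)\sum_aw_{ac}x_a^2 .$$
Summing over $c$ and using Claim 2 gives
$$\Big\|\sum_cZ^c(Z^c)^\top\Big\|\prec\frac{Dt^2}m=t^2\epsilon^2. \tag{15}$$

For the other term, put $B_{ac}=m^{-1}\sum_{s,j}w_ed_ed_e^\top$. Cauchy–Schwarz within each row gives
$$\sum_c(Z^c)^\top Z^c\preceq\Big(\max_{a,c}w_{ac}\Big)\sum_{a,c}B_{ac}.$$
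By Claim 2, both $\|\sum_aB_{ac}\|$ and $\|\sum_cB_{ac}\|$ are $\prec tD/m=t\epsilon^2\le2t^2/T$. By (1) and stationarity,
$$\mathbb E\sum_{a,c}B_{ac}\preceq4\sum_s(\beta\gamma)^s\,\mathbb EMM^\top=4t\,\mathbb EMM^\top ,$$
which has norm $\prec t^2/T$ by Claim 1.

Apply (3) twice. First apply it to the matrices $\sum_aB_{ac}$, which are independent over $c$ given $\mathcal A$. Then apply it to the independent matrices $\mathbb E[\sum_cB_{ac}\mid\omega^a]$, whose sum is the conditional mean in the first application. We get $\|\sum_{a,c}B_{ac}\|\prec t^2/T$. Therefore
$$\Big\|\sum_c(Z^c)^\top Z^c\Big\|\prec\frac{\ell t^2}T=t^2\epsilon^2. \tag{16}$$

Inserting (15) and (16) into (4), applied to (14), proves (13). The matrix $Z=\int_{z_0}^zZ_\beta\,d\beta$ satisfies the conclusion of Theorem 3. ∎
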